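# COVERING POINTS WITH FIXED SIZE HYPERDISCS: A THRESHOLD AT APPROXIMATION RATIO TWO, UNDER ETH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The $CD_d$ problem asks for the least number of unit balls that cover $n$ given points in $d$-space. We study how the exponent of $n$ in the running time depends on $d$ and on the approximation ratio. For every fixed $d$ and $\varepsilon>0$ we give a deterministic algorithm with ratio $2+\varepsilon$ and time complexity $O(n^{(d+1)^2/2+2})$. For $d\le 3$ the time is $O(n^{1+\varepsilon})$. The constants in these bounds depend on $d$ and $\varepsilon$. Under the Exponential Time Hypothesis (ETH), we show that ratio $2-\varepsilon$ requires an exponent $2^{\Omega(d)}$, and that no constant ratio is possible with an exponent $o(d)$. Thus, under ETH, the best exponent is polynomial in $d$ for every constant ratio above two, and at least exponential in $d$ for every constant ratio below two.

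**KEYWORDS:** $d$-space, covering by hyperdiscs, unit disk cover, approximation algorithms, Exponential Time Hypothesis.

## I. INTRODUCTION.

Let $P$ be a set of $n$ points in $E^d$, $d\ge2$, and let $B(c,r)$ denote the closed ball with center $c$ and radius $r$. In the $CD_d$ problem we must cover $P$ with as few hyperdiscs of a given size as possible. The centers are unrestricted. We scale the radius to one and write $F_{opt}$ for the optimum. If an algorithm runs in time $f(d)\,n^{e(d)}$ with $f$ computable, we call $e(d)$ its *exponent*.

The problem is NP-hard in the plane [FPT]. The shifting scheme of Hochbaum and Maass [HM] attains any constant ratio above one, with exponent $2^{O(d\log d)}$. Gonzalez [G] gave a fast algorithm with ratio $2^{d-1}\lceil\sqrt d\rceil^d$. He also stated a scheme with ratio $2+\varepsilon$ and exponent $d\lceil2\sqrt d\rceil^{d-1}+1$. Following [HM], he raised the question of how much time one can save by accepting a somewhat larger ratio.

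Later algorithms obtain ratio $4$ in $O(n\log n)$ time [BLMS] and ratio $2.8334$ in almost linear time [FCA], both in the plane. Combining shifting with $\varepsilon$-net rounding [BG] gives exponent $O(d)$, but with a ratio that grows with $d$. We know of no earlier algorithm whose ratio is independent of $d$ and whose exponent is subexponential in $d$.

Known lower bounds address other ranges. For fixed $d$ and ratio $1+\varepsilon$ with $\varepsilon\to0$, the optimal exponent is $\Theta(1/\varepsilon^{d-1})$ under Gap-ETH [CKO]; this line of work began with [Ma]. Deciding whether two balls suffice cannot be done with exponent $o(d)$ under ETH [CGKMR], which gives the same bound for ratios below $3/2$.

In this paper we show that the answer to the question in [G] changes abruptly at ratio two. Table I lists our results.

Table I. Exponent of $n$ for the $CD_d$ problem ($\varepsilon>0$ is fixed).

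| ratio | achievable | necessary, under ETH |
|---|---|---|
| any constant in $(1,2)$ | $2^{O(d\log d)}$ [HM] | $2^{\Omega(d)}$ (Theorem 2) |
| any constant above $2$ | $O(d^2)$ (Theorem 1) | not $o(d)$ (Theorem 3) |
| $2+\varepsilon$, for $d\le3$ | $1+\varepsilon$ (Theorem 1) | |
| $(d+1)/2+\varepsilon$, for $d\ge3$ | $1+\varepsilon$ (Theorem 1) | |

The algorithm is presented in section II and the lower bounds in section III. Section IV lists the remaining questions.

## II. APPROXIMATION ALGORITHM FOR THE $CD_d$ PROBLEM.

Fix $d$, a target ratio $\rho\ge2$, and $0<\varepsilon<1$. We count arithmetic operations, comparisons and floor operations on reals. Constants in this section depend computably on $d$, $\rho$ and $\varepsilon$.

We first apply shifting [HM]. Consider the $l^d$ grids with half-open cells of side $2l$ and offsets in $\{0,2,\dots,2l-2\}^d$. Averaged over these grids, a unit ball meets $(1+1/l)^d$ cells. Choose $l$ with $\rho(1+1/l)^d\le\rho+\varepsilon$. It then suffices to obtain ratio $\rho$ inside one cell. So from now on $P$ lies in a cube of side $2l$, and $F_{opt}$ is at most a constant $k_0$. Fix an optimal cover with centers in the closed cube.

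The idea is as follows. If a center is known approximately, then two copies of its ball, one moved up and one moved down, cover the true ball except for a band around its equator. If the same vertical direction is used for all balls, well separated centers have disjoint bands. The points left in one band therefore belong to one known ball, and the problem splits into independent parts. This uses three balls per center. Subsection (C) reduces three to two.

### (A) SKETCHES AND GUARDS.

A *sketch* consists of a unit vector $g$, a number $0<\beta\le1/d$, points $a_1,\dots,a_s$ and positive integers $m_1,\dots,m_s$. The *height* of $x$ is $h(x)=\langle g,x\rangle$, and we require $h(a_{j+1})\ge h(a_j)+4\beta$. Put $r_0=\beta^2/32$. The sketch *fits* if the optimal centers can be partitioned into *groups* $C_j\subseteq B(a_j,r_0)$ with $|C_j|=m_j$.

**Lemma 1:** One can construct a list of $O(1)$ sketches, each with $s\le k_0$, of which at least one fits.

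**Proof:** Take $dk_0^2$ unit vectors, any $d$ of them linearly independent. There is a constant $\kappa\in(0,1]$ such that, for each $v\ne0$, fewer than $d$ of these vectors satisfy $|\langle g,v\rangle|<\kappa|v|$. Hence for one of them, $|h(c)-h(c')|\ge\kappa|c-c'|$ for all optimal centers $c,c'$.

Let $\beta_1=1/d$ and $\beta_{i+1}=\kappa\beta_i^2/(400k_0)$. Sort the centers by height. There are fewer than $k_0$ consecutive gaps, so for some $i\le k_0$ no gap lies in $(5\beta_{i+1},5\beta_i]$. Put $\beta=\beta_i$ and cut the sorted list at the gaps larger than $5\beta$. Each group has diameter at most $5k_0\beta_{i+1}/\kappa=\beta^2/80$.

Let $a_j$ be a point of a fixed $(\beta^2/80)$-net of the cube that is within $\beta^2/80$ of a member of $C_j$. The resulting sketch fits, and each of its components comes from a set of constant size. □

The algorithm tries every sketch. In the analysis of correctness we assume that the sketch fits.

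A point $w$ is an *upper guard* of group $j$ if $B(w,1)$ contains every $p\in\bigcup_{c\in C_j}B(c,1)$ with $h(p)\ge h(a_j)+2\beta$. *Lower guards* are defined symmetrically.

**Lemma 2:** If $0<\eta\le\beta$ and $C_j\subseteq B(z,\beta\eta/2)$, then $z+\eta g$ is an upper guard and $z-\eta g$ is a lower guard of group $j$.

**Proof:** Let $c\in C_j$, $|p-c|\le1$ and $h(p)\ge h(a_j)+2\beta$. Then $h(p)-h(c)\ge\beta$, so
$$|p-c-\eta g|^2\le1-2\eta\beta+\eta^2\le(1-\beta\eta/2)^2 .$$
Replacing $c$ by $z$ adds at most $\beta\eta/2$ to the distance. The other case is symmetric. □

In particular, $a_j\pm(\beta/16)g$ are guards of group $j$. We call them its *standard guards*.

Some groups will be handled directly, and the points of their balls deleted. The other groups are *active*. Assign each remaining point to an active group $j$ for which $h(a_j)$ is nearest to its height. Let $P_j$ be the set assigned to $j$.

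**Lemma 3:** Choose an upper guard for each active group $i<j$ and a lower guard for each active group $i>j$. Let $F_j$ consist of the points of $P_j$ outside the unit balls at these guards. Then $F_j\subseteq\bigcup_{c\in C_j}B(c,1)$.

**Proof:** A point $p\in P_j$ lies in a ball of some active group $i$. If $i<j$, then $h(p)\ge(h(a_i)+h(a_j))/2\ge h(a_i)+2\beta$, so the upper guard of $i$ covers $p$. The case $i>j$ is symmetric. □

### (B) GROUPS OF SEVERAL CENTERS, AND CENTERS KNOWN ACCURATELY.

Group $j$ is *large* if $\rho m_j\ge d+1$. Otherwise it is *medium* if $m_j\ge2$, and *single* if $m_j=1$.

**Large groups.** We cover all of $B(a_j,1+r_0)$ with $d+1\le\rho m_j$ balls (compare [FCA]). Let $u_0,\dots,u_d$ be the unit vectors to the vertices of a regular simplex. Every $x$ has $\langle u_i,x\rangle\ge|x|/d$ for some $i$, and then
$$|x-u_i/d|^2\le|x|^2-2|x|/d^2+1/d^2 .$$
The right side is convex in $|x|$, and it is less than one at $|x|=0$ and at $|x|=1+r_0$. So the centers $a_j+u_i/d$ suffice.

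**Medium groups.** We use the two standard guards, and we cover $F_j$ with $m_j$ balls by exhaustive search. This is a total of $m_j+2\le\rho m_j$ balls. It is enough to try the centers of the smallest balls enclosing at most $d+1$ points, so the search takes $O(n^{(d+1)m_j+1})$ time.

**Single groups.** These receive two balls. The next lemma handles a center that is known accurately enough. Put $\lambda=1/(32d(n+1))$ and $r_*=\lambda^{2d}$.

**Lemma 4:** Given $z$, one can find two unit balls covering $P\cap B(z,1+r_*)$ in $O(n\log n)$ time.

**Proof:** Let $z$ be the origin. Assign each of these points $p$ with $|p|>1/2$ to a coordinate $t$ with $|p_t|\ge1/(2d)$.

Choose $u_1,\dots,u_d$ in turn, with $u_t\in[0,\lambda^{t-1}]$. Each point assigned to $t$ makes $\sum_{i\le t}u_ip_i$ vanish for one value of $u_t$. Take $u_t$ at distance at least $\lambda^{t-1}/(2n+2)$ from all these values. Then the partial sum has absolute value at least $8\lambda^t$, and the later terms contribute at most $4\lambda^t$. Hence $|\langle u,p\rangle|\ge4\lambda^d$, while $|u|\le2$.

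One of the two centers $\pm\lambda^du$ is therefore at squared distance at most $(1+r_*)^2-8r_*+4r_*<1$ from $p$. Both balls contain the points with $|p|\le1/2$. □

### (C) TWO BALLS FOR A SINGLE GROUP.

Consider a single group $C_j=\{c\}$. We try to cover $F_j$ with the guards themselves. When this fails, we learn something about $c$.

Put $A=2048/\beta^2$. We use constants $\alpha,\gamma>0$ with $6\alpha<1$ and $12A\gamma\le\alpha^2$, to be fixed in (D). Fix a $\gamma$-net of $B(0,1)$ with $N$ points, all inside that ball. Also fix an $\alpha$-net of $B(0,A)$ with $T$ points, which we call *types*.

Our knowledge of $c$ is kept in a *record* $(z,r,R,X,U)$. Here $X$ is a set of at most $N$ candidate points and $U$ is a set of types. Writing $\xi=\gamma R$, we maintain
$$r\le R\le r_0,\qquad X\subseteq B(z,r),\qquad 12A\xi\le\alpha^2r,\tag{1}$$
$$|\langle u,y-x\rangle|\le\alpha|y-x|+3A\xi\quad\text{for all }u\in U,\ x,y\in X.\tag{2}$$
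The record is *correct* if $|x-c|\le\xi$ for some $x\in X$. In that case $|z-c|\le2r$.

The *fresh record* for $B(z,r)$ has $R=r$ and $U=\emptyset$, and $X$ is the $\gamma$-net scaled to $B(z,r)$. It is correct if $c\in B(z,r)$.

Define
$$H=32r/\beta,\qquad\eta=8\xi/\beta,\qquad w^-=z-Hg,\qquad W_x=B(x+\eta g,2\xi).$$
Then $\eta\le H\le\beta$. By Lemma 2, $w^-$ is a lower guard if the record is correct. By the same lemma, every point of $W_x$ is an upper guard if $|x-c|\le\xi$.

**Testing a candidate.** Let $F=F_j\setminus B(w^-,1)$. A candidate $x$ *succeeds* if $F\subseteq B(w,1)$ for some $w\in W_x$, and *fails* otherwise. To decide this, minimize over $w$ the maximum of the functions
$$|w-x-\eta g|^2-4\xi^2\qquad\text{and}\qquad|w-p|^2-1\quad(p\in F).$$
These functions have the same quadratic part. The problem is thus a convex quadratic program in $d+1$ variables, and it takes $O(n)$ time [Me].

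If the minimum is positive, the optimality conditions give a convex combination of the functions that is positive everywhere. Drop the first function from this combination and normalize. We obtain a convex combination $\varphi_x(w)=|w-o_x|^2+\text{const}$ of the functions $|w-p|^2-1$, $p\in F$. It satisfies
$$\varphi_x>0\text{ on }W_x,\qquad\varphi_x(w^-)>0,\qquad\varphi_x(c)\le0\text{ if }F\subseteq B(c,1).\tag{3}$$

Put $v_x=(x-o_x)/r$. Let $Y_0$ be the set of failed candidates with $|v_x|\le A$ and $\varphi_x(x)\ge-3A\xi r$. Let
$$Y=\{x\in Y_0:\ \varphi_y(x)\le3A\xi r\text{ for all }y\in Y_0\}.$$

**Lemma 5:** If $F\subseteq B(c,1)$, $|x-c|\le\xi$ and $x$ fails, then $x\in Y$.

**Proof:** Let $v=c-o_x$, so that $\varphi_x(c+b)=\varphi_x(c)+2\langle v,b\rangle+|b|^2$ for every vector $b$.

First take $b=w^--c=-Hg+(z-c)$. Since $|z-c|\le\beta H/16$, (3) gives
$$0<-2H\langle v,g\rangle+\beta H|v|/8+2H^2 .$$
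Hence $\langle v,g\rangle<H+\beta|v|/16$.

Next take $b=\eta g-\xi v/|v|$, or $b=\eta g$ if $v=0$. Then $c+b\in W_x$, so
$$0\le-\varphi_x(c)<2\eta\bigl(\langle v,g\rangle+\eta-\beta|v|/8\bigr)<2\eta\bigl(2H-\beta|v|/16\bigr).$$
Therefore $|v|<32H/\beta=Ar/2$ and $\varphi_x(c)>-4\eta H=-A\xi r/2$. It follows that $|v_x|\le A$ and $\varphi_x(x)\ge\varphi_x(c)-2\xi|v|\ge-3A\xi r$. So $x\in Y_0$.

Finally, for $y\in Y_0$,
$$\varphi_y(x)\le\varphi_y(c)+2\xi|x-o_y|\le2\xi(Ar+2r)\le3A\xi r.\qquad\square$$

For $x,y\in Y$ the definition of $Y$ gives
$$2r\langle v_x,y-x\rangle+|y-x|^2=\varphi_x(y)-\varphi_x(x)\le6A\xi r.\tag{4}$$
Give each $x\in Y$ a type within distance $\alpha$ of $v_x$. We now define the *successors* of the record.

*Case 1: some $x\in Y$ has its type in $U$.* For every $y\in Y$, (2) gives $|\langle v_x,y-x\rangle|\le2\alpha|y-x|+3A\xi$. By (4) and (1),
$$|y-x|^2\le4\alpha r|y-x|+\alpha^2r^2 ,$$
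so $Y\subseteq B(x,5\alpha r)$. There is one successor. It is $(x,6\alpha r,R,Y,U)$ if this satisfies (1). Otherwise it is the fresh record for $B(x,6\alpha r)$.

*Case 2: no point of $Y$ has its type in $U$.* For each type $u$ that occurs, let $Y_u$ be the set of points of that type, and form the successor $(z,r,R,Y_u,U\cup\{u\})$. For $x,y\in Y_u$, (4) gives $\langle u,y-x\rangle\le\alpha|y-x|+3A\xi$. Exchanging $x$ and $y$ shows that (2) holds for $u$.

In both cases the successors satisfy (1) and (2). Under the hypotheses of Lemma 5, one of them is correct. For the fresh record in Case 1 this uses $\xi\le\alpha r$.

Case 1 shrinks $r$ by a factor as large as we please without branching. Case 2 branches, but it occurs at most $T$ times between two fresh records.

### (D) THE ALGORITHM.

For each sketch we call NODE with the fresh record for $B(a_j,r_0)$ at every single group $j$. The output is the smallest cover reported. Each branch of the recursion has its own set of placed balls, and each call of NODE starts with none.

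```
Algorithm NODE(records)
  place d+1 balls for every large group;
  place the two balls of Lemma 4 for every single group with r ≤ r*/2;
  delete the points covered so far; the other groups are active;
  place the lower guard of every active group (standard, or w⁻);
  SWEEP(first active group);
end of algorithm NODE

Algorithm SWEEP(j)
  if no active group is left then
     report the placed balls if they cover P; return;
  compute F_j from the guards placed so far;
  if group j is medium then
     if m_j balls can cover F_j then
        place them and the standard upper guard;
        SWEEP(next active group);
  else
     test every candidate x in the record of j;
     for each x that succeeds do
        place one ball at a point w found by its test;
        SWEEP(next active group);
     for each successor of the record of j do
        NODE(records, with that successor at j);
end of algorithm SWEEP
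```

The calls of NODE form a tree. To keep it small we choose the constants of (C) separately for each single group, in increasing order of $j$. Put $\chi=\varepsilon/(8dk_0)$, and let $Q_j$ be the product of the numbers $N_i$ over the single groups $i<j$.

1. Choose $\alpha_j$ with $(6\alpha_j)^\chi\le1/(4sQ_j)$. This determines $T_j$.
2. Put $M_j=4sQ_jT_j$.
3. Choose $\gamma_j$ with $(12A\gamma_j/\alpha_j^2)^\chi\le M_j^{-T_j}$. This determines $N_j$.

**Lemma 6:** For every sketch, NODE is called $O(n^{\varepsilon/2})$ times.

**Proof:** Give a record of group $j$ the weight $(rR)^\chi M_j^{-|U|}$. Give a call of NODE the product of the weights of its records.

We claim that the successors formed at one visit to group $j$ have total weight at most $1/(4sQ_j)$ times the weight of the record. In Case 2 there are at most $T_j$ successors, and each weight is divided by $M_j$. In Case 1 the factor $r^\chi$ is multiplied by $(6\alpha_j)^\chi$. If that successor is fresh, emptying $U$ multiplies the weight by at most $M_j^{T_j}$. But then (1) has failed, so the new value of $R$ is less than $(12A\gamma_j/\alpha_j^2)R$. By the choice of $\gamma_j$, this cancels the increase. The claim follows.

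Within one call of NODE, group $j$ is visited at most $Q_j$ times. The children of a call therefore have at most a quarter of its weight. The root has weight at most one, so all calls together weigh at most $4/3$.

A record with $r\le r_*/2$ is never changed. Thus $R\ge r=\Omega(n^{-2d})$ in every record, and every call has weight $\Omega(n^{-4ds\chi})=\Omega(n^{-\varepsilon/2})$. □

**Theorem 1:** For fixed $d\ge2$, $\rho\ge2$ and $\varepsilon>0$, the $CD_d$ problem has a deterministic algorithm with ratio $\rho+\varepsilon$ and time complexity $O(n^{(d+1)^2/\rho+1+\varepsilon})$. If $\rho\ge(d+1)/2$, the time complexity is $O(n^{1+\varepsilon})$.

**Proof:** Consider one cell and a sketch that fits. Every cover reported for this sketch has at most $\rho\sum m_j=\rho F_{opt}$ balls. We show that one is reported.

The records at the root are correct. Consider any call whose records are all correct. The balls placed for the inactive groups cover all points of $P$ in their optimal balls, and all the lower guards are valid.

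Follow the branch of SWEEP that takes, at each single group, a candidate within $\xi$ of the true center. As long as these candidates succeed, the upper guards placed are valid. By Lemma 3, each set $F_j$ is then covered by the balls of $C_j$. In particular, the search succeeds at every medium group.

If all these candidates succeed, every $P_j$ is covered and a cover is reported. If one fails, Lemma 5 shows that the call has a child whose records are all correct. The tree is finite, so a cover is eventually reported.

A call takes $O(n\log n)$ time, plus $O(1)$ exhaustive searches with $m_j<(d+1)/\rho$. If $\rho\ge(d+1)/2$ there are no medium groups. Now apply Lemma 6 and sum over the cells of the $l^d$ grids. □

## III. LOWER BOUNDS.

In this section inputs are rational, algorithms are deterministic, and running times may carry an extra factor polynomial in the input length. We write $[q]=\{1,\dots,q\}$. Symbols from section II are reused with new meanings.

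Both constructions place all points on a sphere about the origin. Let $\mathrm{cap}(P,\vartheta)$ be the least size of a set $Z$ of unit vectors such that each $p\in P$ has $\langle p,z\rangle\ge\vartheta$ for some $z\in Z$.

**Lemma 7:** Let $|p|^2=M\in[1,5]$ for all $p\in P$, and let $0<\vartheta'<\vartheta<1$. Rounding to $O(\log(d/(\vartheta^2-\vartheta'^2)))$ bits and scaling turns $P$ into a $CD_d$ instance with
$$\mathrm{cap}(P,\vartheta')\le F_{opt}\le\mathrm{cap}(P,\vartheta).$$

**Proof:** If $|z|=1$ and $\langle p,z\rangle\ge\vartheta$, then $p\in B(\vartheta z,\sqrt{M-\vartheta^2})$. Conversely, if $p\in B(y,\sqrt{M-\vartheta'^2})$, then $y\ne0$ and $2\langle p,y\rangle\ge|y|^2+\vartheta'^2\ge2\vartheta'|y|$.

The two radii differ by at least $(\vartheta^2-\vartheta'^2)/5$. Take a rational radius in the middle third between them, and round each point by at most a third of their difference. □

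### (A) RATIOS BELOW TWO.

An instance of 2-CSP has $k$ variables over $[q]$. Each constraint $e$ names two distinct variables and a set $R_e\subseteq[q]^2$ of allowed pairs. We use the following consequence of the main theorem of [GLRSW]; see also [BKM].

*Under ETH there is a constant $\gamma>0$ with the following property. For no computable $f$ can an algorithm with time $f(k)q^{\sqrt k}$ distinguish satisfiable instances with $O(k)$ constraints from those in which every assignment violates more than a $\gamma$ fraction of the constraints.*

We build $K$ sites, each needing one ball if the instance is satisfiable. A cover with $(2-\varepsilon)K$ balls leaves many sites with at most one ball. The positions of those balls will give a good assignment.

Fix $0<\varepsilon<1$, and define
$$\delta=\frac{\varepsilon}{28},\quad t=\Bigl\lceil\frac{32}{\gamma\delta^2}\Bigr\rceil,\quad\theta=\frac{\gamma\delta^3}{16},\quad\tau=\frac1{100},\quad\mu=\frac{\tau\theta}{24},\quad\kappa=\frac{\mu^2}2,\quad\sigma=\frac{\kappa}{20tq^2}.$$
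Only $\sigma$ depends on the instance.

**Sites and ports.** A *slot* is a constraint together with one of its two variables. Let $\Lambda$ be the set of slots. By repeating every constraint a constant number of times, we may assume that $|\Lambda|$ exceeds any required constant.

A *site* is a tuple $s\in\Lambda^t$, so there are $K=|\Lambda|^t$ sites. A *port* is a pair $(s,i)$ with $i\in[t]$. Its variable is the variable of the slot $s_i$.

Choose unit vectors $b_s\in E^D$ with $|\langle b_s,b_{s'}\rangle|\le\kappa$ for $s\ne s'$. Random sign vectors show that $D=O(\kappa^{-2}\log K)$ suffices, and such vectors can be found in time depending only on $k$. We take $D\ge5$.

We work in $E^D\otimes E^{t+1}$, so $d=D(t+1)=O_\varepsilon(\log k)$. Let $f_0,\dots,f_t$ be the standard basis of $E^{t+1}$. Let $\pi_s$ be the orthogonal projection onto $b_s\otimes E^{t+1}$, and write $z^s_i=\langle z,b_s\otimes f_i\rangle$.

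The Gram matrix of any $J$ of the vectors $b_s$ has its eigenvalues within $(J-1)\kappa$ of one. Say that a unit vector $z$ *touches* $s$ if $|\pi_sz|\ge\mu$. If $z$ touches $J$ sites, then $J\mu^2\le1+J\kappa$. So *a unit vector touches at most $2/\mu^2$ sites*.

**Clauses.** A *quadruple* for a constraint $e$ on variables $(x,x')$ is a list of four ports $(s_j,i_j)$ with variables $x,x,x',x'$.

A *literal* is one of the functions $\ell(X)=X-a$ or $\ell(X)=a-X$, with $a\in[q]$, or the constant $-1$. It is *true* at $X$ if $\ell(X)\ge0$. A *clause* of the quadruple gives a literal $\ell_j$ to each port, so that for every $(a,a')\in R_e$ some literal is true at the values $(a,a,a',a')$.

Values $X_1,\dots,X_4\in[q]$ that satisfy all clauses must have the form $(a,a,a',a')$ with $(a,a')\in R_e$. Indeed, if $X_1<X_2=a$, the clause "$X_1\ge a$ or $X_2\le a-1$" is violated. The other ways for $X_1\ne X_2$ or $X_3\ne X_4$ to occur are symmetric. A forbidden pair $(a,a')$ violates the clause
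$$X_1\ge a+1\ \text{ or }\ X_2\le a-1\ \text{ or }\ X_3\ge a'+1\ \text{ or }\ X_4\le a'-1 ,$$
in which literals out of range are replaced by $-1$.

**Points.** Consider a clause of a quadruple whose four sites are distinct. Let $b_1^*,\dots,b_4^*$ be the basis dual to $b_{s_1},\dots,b_{s_4}$ in their span. The eigenvalue bound gives $|b_j^*-b_{s_j}|\le4\kappa$. With $\ell_j'$ the slope of $\ell_j$, put
$$p_0=\sum_{j=1}^4b_j^*\otimes\bigl((1+\kappa\sigma\ell_j(0))f_0+\kappa\ell_j'f_{i_j}\bigr).$$
Then
$$\Bigl|p_0-\sum_jb_{s_j}\otimes f_0\Bigr|\le28\kappa,\qquad\bigl||p_0|^2-4\bigr|\le130\kappa\le\tau^2/8.\tag{5}$$

Let $S$ be the sum of the four spaces $b_{s_j}\otimes E^{t+1}$. For each $u$ in a $(\theta/4)$-net of the unit sphere of $S^\perp$, put the point $p=p_0+\tau'u$ into $P$. Here $\tau'$ is chosen so that $|p|^2=4+\tau^2$. By (5), $\tau/2\le\tau'\le2\tau$.

Doing this for all clauses gives at most $f_1(k)q^4$ points, for a computable $f_1$. For each such point, each vector $z$, and $X=z^{s_j}_{i_j}/\sigma$, we have
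$$\langle p,\pi_{s_j}z\rangle=1+\kappa\sigma\ell_j(X)-(1-z_0^{s_j})\bigl(1+\kappa\sigma\ell_j(0)\bigr).\tag{6}$$
The last factor lies between $0$ and $2$.

**Lemma 8:** If the instance is satisfiable, then $\mathrm{cap}(P,1-\kappa\sigma/10)\le K$.

**Proof:** For each site $s$, take the unit vector $z\in b_s\otimes E^{t+1}$ with $z_0^s>0$ in which $z^s_i/\sigma$ is the value of the variable of port $(s,i)$. Then $1-z_0^s\le\sigma^2tq^2=\kappa\sigma/20$. Every clause has a true literal. Apply (6) at the site of that literal. □

For the converse, let $Z$ witness $\mathrm{cap}(P,1-\kappa\sigma/3)\le(2-\varepsilon)K$.

Say that $z$ is *near* $s$ if $z_0^s\ge0.9$. A unit vector is near at most one site. Call a site *light* if at most one vector of $Z$ is near it. At least $\varepsilon K/2$ sites are light.

For a light site $s$, let $z(s)$ be the vector of $Z$ near it, or $b_s\otimes f_0$ if there is none. Let $y_s$ be a unit vector with $\pi_sy_s=0$ such that $z(s)-\pi_sz(s)$ is a nonnegative multiple of $y_s$. The *value* of port $(s,i)$ is the element of $[q]$ nearest to $z(s)^s_i/\sigma$.

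Two sites *conflict* if any of the following holds:

- they are equal;
- some vector of $Z$ touches both;
- one of them, $s$, is light, and $y_s$ touches the other.

The number of ordered conflicting pairs is at most
$$K+2K(2/\mu^2)^2+4K/\mu^2\le13K/\mu^4 .$$

A quadruple with four light sites is *aligned* if some unit vector $u_0$ has $\langle u_0,y_{s_j}\rangle\ge\theta$ for all four $j$. It is *clean* if it is aligned and no two of its sites conflict.

**Lemma 9:** The values of a clean quadruple for $e$ have the form $(a,a,a',a')$ with $(a,a')\in R_e$.

**Proof:** Fix a clause of the quadruple. The vector $y_{s_j}$ is orthogonal to the space of its own site and touches none of the other three. So its projection on $S$ has squared length at most $3\mu^2/(1-3\kappa)\le4\mu^2$.

The component of $u_0$ in $S^\perp$ therefore has inner product at least $\theta-2\mu\ge3\theta/4$ with each $y_{s_j}$. Normalize this component, reverse it, and take a nearest net vector $u$. Then $\langle u,y_{s_j}\rangle\le-\theta/2$. The point $p=p_0+\tau'u$ of the clause satisfies
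$$\langle p,y_{s_j}\rangle\le6\mu-\tau\theta/4=0\qquad(j=1,\dots,4).\tag{7}$$

Take $z\in Z$ with $\langle p,z\rangle\ge1-\kappa\sigma/3$. By (5),
$$\sum_jz_0^{s_j}\ge0.99-28\kappa-2\tau .$$
Since $z$ touches at most one of the four sites, three of these terms are less than $\mu$. The fourth exceeds $0.9$. Hence $z=z(s_j)$ for some $j$.

By (7) and (6),
$$1-\kappa\sigma/3\le\langle p,z\rangle\le\langle p,\pi_{s_j}z\rangle\le1+\kappa\sigma\ell_j(X).$$
Thus $\ell_j(X)\ge-1/3$, and $\ell_j$ is true at the value of its port. So the values satisfy every clause. □

**Lemma 10:** If $\mathrm{cap}(P,1-\kappa\sigma/3)\le(2-\varepsilon)K$, then some assignment violates at most a $3\gamma/4$ fraction of the constraints.

**Proof:** Let $\mathcal D$ be the distribution that picks a uniform constraint and then four independent uniform ports with the required variables.

*Conflicts are rare.* A uniform port of the variable of a uniform slot is a uniform port. So under $\mathcal D$, each of the four ports lies at a given site with probability at most $2/K$.

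Every variable that occurs has at least $t|\Lambda|^{t-1}$ ports, and a site has $t$ ports. So, given the constraint and one port, another port lies at a given site with probability at most $1/|\Lambda|$. Summing over the six pairs of ports, a conflict has probability at most $156/(\mu^4|\Lambda|)$. We take $|\Lambda|$ so large that this is at most $(\delta/2)^4\gamma/4$.

*Selecting aligned sites.* We use Gaussian threshold rounding, as in [KMS]. For a standard Gaussian vector $g$, let $L$ be the set of light sites with $\langle g,y_s\rangle\ge1$. The expectation of $|L|/K$ is at least $(\varepsilon/2)/7=2\delta$.

Suppose a quadruple with light sites is not aligned. If all its sites lie in $L$, then the projection of $g$ on the span of its four vectors $y_s$ is longer than $1/\theta$. By Markov's inequality this has probability at most $4\theta^2$.

Let $\nu$ be the $\mathcal D$-probability of the quadruples that have all sites in $L$ and are not aligned. The expectation of $\nu$ over $g$ is at most $4\theta^2$. So we can fix $g$ with $|L|/K-\delta\nu/(4\theta^2)\ge\delta$. Then
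$$|L|\ge\delta K,\qquad\nu\le4\theta^2/\delta\le(\delta/2)^4\gamma/4 .$$

*Most variables are well represented.* Call a variable *poor* if less than a $\delta/2$ fraction of its ports have their sites in $L$. Let $\omega$ be the fraction of slots with a poor variable. For a uniform site $s$, let $N(s)$ be the fraction of its ports with a poor variable. It has mean $\omega$ and variance at most $\omega/t$. Hence
$$\omega\delta-\sqrt{\omega/t}\le\mathrm E[\mathbf 1_L(s)N(s)]\le\omega\delta/2 .$$
This gives $\omega\le4/(t\delta^2)\le\gamma/8$. At most a $\gamma/4$ fraction of the constraints involve a poor variable.

*The assignment.* For each variable that is not poor, choose two independent uniform ports among its ports with sites in $L$. Give the variable the value of the first port. Assign the poor variables arbitrarily.

For a constraint with no poor variable, the chosen ports form a quadruple. Each quadruple is chosen with at most $(2/\delta)^4$ times its probability under $\mathcal D$ given that constraint. By Lemma 9, the constraint holds if the quadruple is clean. The expected fraction of violated constraints is therefore at most $\gamma/4+\gamma/4+\gamma/4$. □

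**Theorem 2:** Assume ETH. For every $0<\varepsilon<1$ there is $c>0$ such that no algorithm for $CD_d$, with $d$ part of the input, has ratio $2-\varepsilon$ and time complexity $f(d)\,n^{2^{cd}}$ for a computable $f$.

**Proof:** Lemmas 7, 8 and 10 give a reduction that runs in time $f_2(k)q^{O(1)}$, with $f_2$ computable. Satisfiable instances yield $F_{opt}\le K$. Instances in which every assignment violates more than a $\gamma$ fraction yield $F_{opt}>(2-\varepsilon)K$.

Since $d=O_\varepsilon(\log k)$, we can choose $c$ with $2^{cd}\le k^{1/4}$ for large $k$. The algorithm would then distinguish the two cases in time $f_3(k)q^{4k^{1/4}+O(1)}$, with $f_3$ computable. This contradicts the result quoted above. □

### (B) ARBITRARY CONSTANT RATIOS.

Under ETH, one cannot decide in time $f(k)q^{o(k)}$ whether a graph on $[q]$ has a $k$-clique [CHKX]. We reduce this problem to distinguishing $F_{opt}\le2$ from $F_{opt}>m$, for any constant $m\ge2$. The layout, with one block of coordinates per clique vertex and two opposite balls, comes from [CGKMR]. The passage from short lists to one assignment is in the spirit of [GRS].

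Let $r=m+2m^m$, assume $k\ge r$, and put $d=k(m+1)$. Divide the coordinates into $k$ blocks of size $m+1$. Define
$$\phi(a)=(1,a/q,\dots,(a/q)^m),\qquad\Delta=\frac{(2q)^{-m}}{2(m+1)},\qquad\zeta=\frac{\Delta}{4dq^r},\qquad\vartheta=\frac\zeta d .$$
For $J\subseteq[k]$ and $a:J\to[q]$, let $\Phi(a)$ have $\phi(a(x))$ in each block $x\in J$ and zeros elsewhere. Call $a$ a *solution on $J$* if its values at distinct elements of $J$ are adjacent vertices.

For each $J$ of size $r$, take a $(\vartheta/4)$-net of the unit vectors supported on the blocks of $J$. Put a net vector $p$ into $P$ if $|\langle p,\Phi(a)\rangle|\ge\zeta$ for every solution $a$ on $J$. There are at most $k^{O_m(1)}q^{O_m(1)}$ points.

If $a$ is a solution on $[k]$, the two vectors $\pm\Phi(a)/|\Phi(a)|$ show that $\mathrm{cap}(P,\vartheta)\le2$.

**Lemma 11:** If $\mathrm{cap}(P,\vartheta/2)\le m$, then the graph has a $k$-clique.

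**Proof:** Let $V$ be the span of the $m$ unit vectors, and let $V_J$ be its projection on the blocks of $J$.

*For every $J$ of size $r$, some solution $a$ on $J$ has $\Phi(a)$ within distance $\Delta$ of $V_J$.* Suppose not. Choose a uniform unit vector $u$ that is supported on the blocks of $J$ and orthogonal to $V_J$. For each of the at most $q^r$ solutions,
$$\Pr\bigl[|\langle u,\Phi(a)\rangle|<2\zeta\bigr]\le2\zeta\sqrt d/\Delta\le1/(2q^r).$$
So some $u$ avoids all these events. The net vector nearest to $u$ belongs to $P$, and its inner product with each of the $m$ vectors is at most $\vartheta/4$. This is a contradiction.

*Each block has a short list.* Let $L_x$ be the set of $a\in[q]$ with $\phi(a)$ within $\Delta$ of $V_{\{x\}}$. Some unit vector in block $x$ is orthogonal to $V_{\{x\}}$. Its entries are the coefficients of a polynomial of degree at most $m$, whose absolute value at $a/q$ is at most $\Delta$ for all $a\in L_x$. If $|L_x|>m$, Lagrange interpolation bounds the sum of the absolute values of its coefficients by $(m+1)\Delta(2q)^m=1/2$. This is impossible for a unit vector, so $|L_x|\le m$.

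*Few assignments remain.* In a matrix whose columns form a basis of $V$, choose $\dim V$ rows with determinant of largest absolute value. Call these coordinates *pivots*. A vector of $V$ is determined by its pivots, which can be prescribed freely. By Cramer's rule, each of its coordinates is a combination of the pivots with coefficients in $[-1,1]$.

Let $I$ be the set of blocks that contain pivots. For each of the at most $m^m$ maps $b\in\prod_{x\in I}L_x$, let $v^b\in V$ agree with $\Phi(b)$ on the pivots. Define $A^b(x)$ as the element of $[q]$ nearest to $q$ times the second coordinate of block $x$ of $v^b$.

Suppose there is no $k$-clique. Then each $A^b$ fails to be a solution on some pair of blocks. Choose $J$ of size $r$ containing $I$ and one such pair for each $b$. Take a solution $a$ on $J$ and a vector $v\in V$ whose projection is within $\Delta$ of $\Phi(a)$.

The restriction $b$ of $a$ to $I$ is one of our maps. The vectors $v$ and $v^b$ differ by at most $\Delta$ on each pivot, and hence by at most $m\Delta$ on every coordinate. Since $(m+1)\Delta<1/(2q)$, the map $A^b$ agrees with $a$ on $J$. This contradicts the choice of the pair for $b$. □

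**Theorem 3:** Assume ETH. For no constant $\rho$ does $CD_d$, with $d$ part of the input, have an algorithm with ratio $\rho$ and time complexity $f(d)\,n^{o(d)}$ for a computable $f$.

**Proof:** Take $m=\lceil2\rho\rceil$. By Lemmas 7 and 11, the algorithm would use at most $m$ balls exactly when the graph has a $k$-clique. Since $d=O_m(k)$ and $n\le(kq)^{O_m(1)}$, this decides the clique problem in time $f'(k)q^{o(k)}$ for a computable $f'$. □

## IV. DISCUSSION.

The constants of section II can be taken rational, and the recursion has depth $O(\log n)$. On rational input, the bit complexity therefore exceeds the bounds of Theorem 1 only by a factor polynomial in $\log n$ and the length of a coordinate. So the upper and lower bounds apply in the same model. The constants are very large, and we make no claim of practical efficiency.

An affine map extends all three theorems to translates of an ellipsoid. The algorithm does not carry over to hypersquares, because Lemma 2 uses the fact that the uncovered band of a ball lies near a hyperplane.

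Three questions remain open. We do not know on which side of the threshold the ratio exactly two falls. Above two, there is a gap between the linear and the quadratic bound on the exponent. Finally, Theorem 2 concerns growing $d$, so it leaves open whether a ratio below two is attainable in almost linear time in the plane.

## V. REFERENCES.

[BG] Brönnimann, H. and M. T. Goodrich, "Almost Optimal Set Covers in Finite VC-Dimension," *Discrete and Computational Geometry* 14, 1995.

[BKM] Bafna, M., Karthik C. S. and D. Minzer, "Near Optimal Constant Inapproximability under ETH for Fundamental Problems in Parameterized Complexity," Proceedings of STOC, 2025.

[BLMS] Biniaz, A., P. Liu, A. Maheshwari and M. Smid, "Approximation Algorithms for the Unit Disk Cover Problem in 2D and 3D," *Computational Geometry* 60, 2017.

[CGKMR] Cabello, S., P. Giannopoulos, C. Knauer, D. Marx and G. Rote, "Geometric Clustering: Fixed-Parameter Tractability and Lower Bounds with Respect to the Dimension," *ACM Transactions on Algorithms* 7, 2011.

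[CHKX] Chen, J., X. Huang, I. A. Kanj and G. Xia, "Strong Computational Lower Bounds via Parameterized Complexity," *Journal of Computer and System Sciences* 72, 2006.

[CKO] Cáceres, M., S. Kisfaludi-Bak and S. Odak, "Shifting is Optimal under Gap-ETH: A Lower Bound Framework for Geometric Approximation Schemes," arXiv:2607.06069, 2026.

[FCA] Fu, B., Z. Chen and M. Abdelguerfi, "An Almost Linear Time 2.8334-Approximation Algorithm for the Disc Covering Problem," Proceedings of AAIM, 2007.

[FPT] Fowler, R. J., M. S. Paterson and S. L. Tanimoto, "Optimal Packing and Covering in the Plane are NP-complete," *Information Processing Letters* 12, 1981.

[G] Gonzalez, T. F., "Covering a Set of Points with Fixed Size Hypersquares and Related Problems," Technical Report RUU-CS-90-32, Utrecht University, 1990. Journal version: "Covering a Set of Points in Multidimensional Space," *Information Processing Letters* 40, 1991.

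[GLRSW] Guruswami, V., B. Lin, X. Ren, Y. Sun and K. Wu, "Almost Optimal Time Lower Bound for Approximating Parameterized Clique, CSP, and More, under ETH," arXiv:2404.08870, Theorems 1.2 and 4.1.

[GRS] Guruswami, V., X. Ren and S. Sandeep, "Baby PIH: Parameterized Inapproximability of Min CSP," Proceedings of CCC, 2024.

[HM] Hochbaum, D. S. and W. Maass, "Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI," *Journal of the ACM* 32, 1985.

[KMS] Karger, D., R. Motwani and M. Sudan, "Approximate Graph Coloring by Semidefinite Programming," *Journal of the ACM* 45, 1998.

[Ma] Marx, D., "On the Optimality of Planar and Geometric Approximation Schemes," Proceedings of FOCS, 2007.

[Me] Megiddo, N., "Linear Programming in Linear Time When the Dimension Is Fixed," *Journal of the ACM* 31, 1984.
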